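# A Leave-One-Out Bound for the Crammer-Singer Multiclass Support Vector Machine That Also Bounds the Test Error

Claude

*Autonomous unpublished manuscript*

**Abstract** Parameters of a support vector machine (SVM) are often chosen by minimizing a bound on the leave-one-out (LOO) error that needs only one training. Zhao and Yang proposed such a bound for the Crammer-Singer multiclass SVM. A LOO inequality, however, controls the test error only on average over training sets. We correct and tighten their bound. We then prove that, after its threshold is relaxed by $\varepsilon$, it bounds the test error of the machine actually trained to within $\varepsilon$, except with probability exponentially small in the sample size. The exponent depends only on $\varepsilon$ and the number of classes, and not on the distribution, the bounded kernel or the penalty $C$. No constant factor is lost, and examples show that the constants are optimal.

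**Keywords** Support vector machine; Parameter selection; Leave-one-out error bound; Confidence bound; Crammer-Singer multiclass SVM

## 1 Introduction

The accuracy of an SVM depends strongly on its penalty $C$ and its kernel. The LOO error is a natural criterion for choosing them, but it costs one training per sample. It is therefore commonly replaced by an upper bound computed from a single solution.

For two classes, such bounds were given by Jaakkola and Haussler [11], Joachims [12], and Vapnik and Chapelle [22]. Suzuki et al. [20] obtain one by enclosing each LOO solution in a ball. Multiclass bounds include those of Guermeur and Monfrini [8] and Dhar et al. [6]. Zhao and Yang [23, Theorem 2] carried the approach of Joachims over to the Crammer-Singer machine [5]. Their bound counts all non-margin support vectors and those margin support vectors whose multipliers are large.

These inequalities bound the *expected* test error at a fixed parameter. They do not show that a small observed value certifies the machine at hand, least of all when it is the smallest of many values. The available distribution-free guarantees of that kind use other quantities. With $l$ samples, weight vector $w$ and $K(x,x)\le\rho^2$:

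- compression bounds [2, 4, 9] use the fraction of all support vectors;
- margin bounds [10, 14, 15] use $\rho^2\|w\|^2/l$;
- stability bounds [1, 3, 7, 16] contain a term of order at least $C\rho^2$.

All three can stay away from zero while the LOO bound equals zero (Section 4).

This paper shows that the LOO bound is itself a confidence bound. We define a count $B_\varepsilon(T)$ from one training, such that $B_0(T)$ lies between the LOO error and the corrected bound of [23]. We prove that the test error $R(w)$ satisfies

$$\Pr\{R(w)>B_\varepsilon(T)+\varepsilon\}\le 2e^{-cl},$$

where $c>0$ depends only on $\varepsilon$ and the number of classes. The inequality remains true if $K(x_t,x_t)$ in the count is reduced to the squared distance from the span of any $cl$ training points, floored at $\varepsilon\rho^2$. To our knowledge the result is new even for two classes, where $B_0$ is the Jaakkola-Haussler bound. The deterministic LOO inequality is a multiclass form of the known ball argument [20], and our contribution is the probabilistic statement.

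Section 2 recalls the machine. Section 3 derives the bound. Section 4 gives examples, including a counterexample to the bound as printed in [23]. Section 5 concludes.

## 2 Crammer-Singer multiclass SVM

Let $T=\{(x_1,y_1),\dots,(x_l,y_l)\}$ have labels in $\{1,\dots,k\}$, with $k\ge2$. Let $\Phi$ be a measurable map into a separable Hilbert space $\mathscr H$, with $K(x,x')=\langle\Phi(x),\Phi(x')\rangle$ and $K(x,x)\le\rho^2$. Put $\varphi_i=\Phi(x_i)$.

For $w\in\mathscr H^k$, $\varphi\in\mathscr H$ and $a\in\mathbb R^k$, write

$$w[\varphi]=(\langle w_r,\varphi\rangle)_{r\le k},\qquad a\otimes\varphi=(a^1\varphi,\dots,a^k\varphi).$$

Projections of $\mathscr H$ act on $\mathscr H^k$ componentwise. The usual norms on $\mathbb R^k$ are $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$. The unit vectors are $e_r$, and $s_{ir}=e_{y_i}-e_r$. The margin and the slack are

$$\operatorname{mar}(w;x,y)=\min_{r\ne y}\langle w_y-w_r,\Phi(x)\rangle,\qquad \xi_i(w)=\max\{0,1-\operatorname{mar}(w;x_i,y_i)\}.$$

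The machine minimizes $\frac12\|w\|^2+C\sum_i\xi_i(w)$ and predicts a class with the largest score. Its dual problem is

$$\max_\alpha\ \sum_i\alpha_i^{y_i}-\frac12\sum_{i,j}K(x_i,x_j)\alpha_i^{\mathrm T}\alpha_j$$

subject to $\alpha_i^{y_i}\le C$ and

$$\sum_r\alpha_i^r=0,\qquad \alpha_i^r\le0\quad(r\ne y_i).\tag{1}$$

The primal solution $w$ is unique. Every dual solution satisfies the KKT conditions

$$w=\sum_i\alpha_i\otimes\varphi_i,\qquad -\alpha_i\otimes\varphi_i\in C\,\partial\xi_i(w).\tag{2}$$

Put $a_i=\alpha_i^{y_i}$ and $\xi_i=\xi_i(w)$. Then $|\alpha_i|_1=2a_i$ and $a_i\le|\alpha_i|\le\sqrt2a_i$. Moreover,

$$a_i<C\ \Rightarrow\ \xi_i=0,\qquad \alpha_i^r<0\ \Rightarrow\ \langle w,s_{ir}\otimes\varphi_i\rangle=1-\xi_i.\tag{3}$$

The margin support vectors form $SV=\{i:0<a_i<C\}$, and the non-margin ones form $SV^C=\{i:a_i=C\}$.

## 3 Derivation of the error bound

We first define the errors and the bounds. In probabilistic statements, the points of $T$ and the test point $(x,y)$ are independent with one common, arbitrary law, and probability spaces are complete. Ties count as errors, so the upper bounds hold for every tie-breaking rule.

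**Definition 1. (LOO error and test error)** Let $w^t$ be the solution after $(x_t,y_t)$ is removed. Set

$$R_{\rm LOO}(T)=\frac1l\#\{t:\operatorname{mar}(w^t;x_t,y_t)\le0\},$$

$$R_\gamma(w)=\Pr_{(x,y)}\{\operatorname{mar}(w;x,y)\le\gamma\},\qquad R(w)=R_0(w).$$

**Definition 2. (The bounds)** For $I\subseteq\{1,\dots,l\}$, let $S_t(I)$ be the distance from $\varphi_t$ to $\operatorname{span}\{\varphi_i:i\in I\}$. For $r\ne y_t$, let

$$h_r(\alpha_t)=\tfrac12\big(\alpha_t^{y_t}-\alpha_t^r+\sqrt2\,|\alpha_t|\big).$$

Note that $a_t\le h_r(\alpha_t)\le2a_t$. Given $0\le\varepsilon\le\frac12$, call $t$ *flagged* if, for some $r\ne y_t$,

$$\langle w,s_{tr}\otimes\varphi_t\rangle\le\max\{S_t(I)^2,\varepsilon\rho^2\}\,h_r(\alpha_t)+\varepsilon.\tag{4}$$

Let $B_\varepsilon(T,I)$ be the fraction of flagged indices. Write $B_\varepsilon(T)=B_\varepsilon(T,\emptyset)$, in which case $S_t^2=K(x_t,x_t)$. For comparison, set

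$$Z_\varepsilon(T)=\frac{|SV^C|}{l}+\frac1l\#\Big\{t\in SV:\ 1-K(x_t,x_t)\Big(\frac{|\alpha_t|^2}{2a_t}+a_t\Big)\le\varepsilon\Big\}.$$

The quantity $Z_0$ is the bound (30) of [23], with ties counted and with its inner sum extended from $SV\setminus\{t\}$ to all $i\ne t$. Indeed, (3) gives $\sum_i\alpha_t^{\mathrm T}\alpha_iK(x_t,x_i)=a_t$ for $t\in SV$. Example 1 shows that a correction is needed.

A map $Q:\mathscr H^k\to\mathscr H^k$ is *firmly nonexpansive* if

$$\|Q(G)-Q(G')\|^2\le\langle Q(G)-Q(G'),G-G'\rangle$$

for all $G,G'$. Such a map is 1-Lipschitz. The first lemma collects two standard facts.

**Lemma 1.**

*(1) For each $A\subseteq\{1,\dots,l\}$ there is a firmly nonexpansive map $Q_A$, determined by the points outside $A$, such that $w=Q_A(\sum_{t\in A}\alpha_t\otimes\varphi_t)$. Also $w^t=Q_{\{t\}}(0)$.*

*(2) Let $Q$ be firmly nonexpansive, let $\alpha_t$ satisfy (1), and let $P$ be an orthogonal projection of $\mathscr H$. For all $G\in\mathscr H^k$, $\psi\in\mathscr H$ and $r\ne y_t$,*

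$$\langle Q(G+\alpha_t\otimes\psi)-Q(G),\ s_{tr}\otimes P\psi\rangle\le\|\psi\|^2h_r(\alpha_t).$$

**Proof:** (1) Let $Q_A(G)$ minimize $\frac12\|v-G\|^2+C\sum_{i\notin A}\xi_i(v)$ over $v$. This is the proximal map of a continuous convex function, so it is firmly nonexpansive [17]. The first identity follows from (2), and the second from the definition of $w^t$.

(2) The difference $v=Q(G+\alpha_t\otimes\psi)-Q(G)$ satisfies $\|v-\frac12\alpha_t\otimes\psi\|\le\frac12|\alpha_t|\|\psi\|$. Hence the inner product is at most

$$\tfrac12\alpha_t^{\mathrm T}s_{tr}\|P\psi\|^2+\tfrac12\sqrt2\,|\alpha_t|\,\|\psi\|\,\|P\psi\|.$$

Now use $\alpha_t^{\mathrm T}s_{tr}\ge0$ and $\|P\psi\|\le\|\psi\|$. □

The next lemma is the main step. A fixed classifier of accuracy $q$ is correct on $m$ fresh points with probability $q^m$. We show that nearly the same bound applies to the event that $m$ *training* points are all unflagged while the trained machine has accuracy at most $q$.

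The proof uses Maurey's sampling argument [19], Novikoff's perceptron argument [18], and the Gaussian change of measure from PAC-Bayes margin bounds [13]. Localizing a stable solution in a ball appears in [16]. The constant one comes from the erasure argument in Step 4.

Fix $0<\varepsilon\le\frac12$ and put

$$b=\lceil A_0(\ln k)/\varepsilon\rceil,\qquad M=\lceil\exp(b^{26})\rceil,$$

where $A_0$ is a sufficiently large absolute constant. The numerical estimates below use only $b\ge A_0$, $\ln k\le b/A_0$ and $1/\varepsilon\le2b/A_0$.

**Lemma 2.** *Let $\rho=1$, $m\ge b^2$ and $q\ge0$, and fix a firmly nonexpansive map $Q$. Fix an orthogonal decomposition $\mathscr H=\mathscr H_1\oplus\mathscr H_2\oplus\mathscr H_3$ with $\dim\mathscr H_2<\infty$, and a subspace $\mathscr H_0\subseteq\mathscr H_1$. Let $P_j$ be the projection onto $\mathscr H_j$. Assume*

$$\dim\mathscr H_1\le\frac{2m}M,\qquad \mathbb E\|P_2\Phi(x)\|^2\le b^{-12},\qquad \mathbb E\langle v,P_3\Phi(x)\rangle^2\le\frac{\|v\|^2}{Mm}\quad(v\in\mathscr H).\tag{5}$$

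*Draw $m$ independent points $(x_t,y_t)$ and put $\psi_t=\varphi_t-P_0\varphi_t$. With probability at most $(q+\varepsilon/4)^m$, there exist $\alpha_1,\dots,\alpha_m$ satisfying (1) such that $w=Q(\sum_t\alpha_t\otimes\varphi_t)$ has $1-R(w)\le q$ and, for all $t$ and all $r\ne y_t$,*

$$|\alpha_t|_1\le b/2,\qquad\|P_2\varphi_t\|\le b^{-5},\qquad\langle w,s_{tr}\otimes\varphi_t\rangle>\|\psi_t\|^2h_r(\alpha_t)+\varepsilon.\tag{6}$$

**Proof:** We may assume $q'=q+\varepsilon/8\le1$. Whenever such multipliers exist, write $g=\sum_t\alpha_t\otimes\varphi_t$.

*Step 1: a coarse approximation.* Let $N=\lceil m/b^2\rceil\le2m/b^2$. The vector $g/(bm)$ is a convex combination of $0$ and the vectors $\pm e_r\otimes\varphi_i$, all of norm at most one. The average of $N$ independent draws from this combination has mean squared error at most $1/N$. So there is a vector $G_0$, equal to $bm/N$ times a sum of $N$ such terms, with

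$$\|g-G_0\|\le b^2\sqrt m.$$

Put $\bar w=Q(G_0)$. Then $\|w-\bar w\|\le b^2\sqrt m$. Let $J$ be the set of indices occurring in $G_0$, so $|J|\le2m/b^2$. The number of possible formal expressions for $G_0$ is at most

$$\binom{2km+N}{N}\le(3ekb^2)^N\le e^{m/b}.\tag{7}$$

*Step 2: an exceptional event.* Let $\mathcal A\subset\mathbb R^k$ consist of all averages of $b^{11}$ vectors from $\{0,\pm be_1,\dots,\pm be_k\}$. Then $0\in\mathcal A$ and $|\mathcal A|\le\exp(b^{12})$.

Fix a net $\mathcal N$ of mesh $b^{-9/2}\sqrt m$ in the ball of radius $b^2\sqrt m$ of $\mathscr H_0^k$. By the volume bound we can take $|\mathcal N|\le(b^7)^{2km/M}\le e^m$.

Consider formal expressions $V$ of two kinds:

(a) a sum of at most $N$ terms $\pm e_r\otimes P_3\varphi_i$;

(b) $Q\big(P_0G_0+u+\sum_i\tilde\alpha_i\otimes\psi_i\big)-Q(G_0)$, where $G_0$ is an expression from Step 1, $u\in\mathcal N$ and $\tilde\alpha_i\in\mathcal A$.

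An expression *reads* the indices occurring in it. In case (b) these are $J\cup\{i:\tilde\alpha_i\ne0\}$. The list of expressions does not depend on the sample.

Let $\Omega$ be the event that some expression $V$ and some set $E$ of indices it does not read satisfy

$$|E|\ge b^{-13}m,\qquad\|V\|\le2b^2\sqrt m,\qquad|V[P_3\varphi_t]|_\infty\ge1/b\quad(t\in E).$$

There are at most $\exp(2b^{12}m)$ pairs $(V,E)$. Fix one and condition on the points that $V$ reads. If $\|V\|\le2b^2\sqrt m$, then (5) and Markov's inequality bound the probability of each of the $|E|$ independent conditions by $4b^6/M\le\exp(-b^{26}/2)$. Therefore

$$\Pr(\Omega)\le\exp(2b^{12}m-b^{13}m/2)\le e^{-bm}.\tag{8}$$

*Step 3: short vectors affect few points.* Outside $\Omega$, every $v\in\mathscr H^k$ with $\|v\|\le b^{-3}\sqrt m$ satisfies

$$\#\{t:|v[P_3\varphi_t]|_\infty\ge1/b\}\le2m/b^2.\tag{9}$$

To see this, choose for each counted $t$ a vector $z_t=\pm e_r\otimes P_3\varphi_t$ with $\langle v,z_t\rangle\ge1/b$. Start at $V=0$. As long as some $z_t$ has $\langle V,z_t\rangle<1$, add it to $V$.

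After $j$ additions, $\|V\|^2\le3j$ and $\langle v,V\rangle\ge j/b$. Hence $j\le3b^2\|v\|^2\le3m/b^4$, and the process stops. The final $V$ is of kind (a), reads at most $m/b^2$ indices, and has norm at most $\sqrt m$. It satisfies $|V[P_3\varphi_t]|_\infty\ge1$ for every counted $t$. If (9) failed, $\Omega$ would occur.

*Step 4: bounding the contribution of $\mathscr H_3$.* Fix a sample outside $\Omega$ and multipliers as in the statement. Let $W$ be the set of $t\notin J$ such that, for some $r\ne y_t$,

$$\langle w-\bar w,s_{tr}\otimes P_3\varphi_t\rangle>\|\psi_t\|^2h_r(\alpha_t)+6/b.\tag{10}$$

We claim that $|W|\le4m/b^2$.

Introduce independent auxiliary random vectors $\tilde\alpha_i\in\mathcal A$. With probability $\beta=b^{-11}$, set $\tilde\alpha_i=0$. Otherwise, average $b^{11}$ independent draws from $\{0,\pm be_r\}$ with mean $\alpha_i/(1-\beta)$. Such draws exist because $|\alpha_i|_1\le b/2$. Then

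$$\mathbb E\tilde\alpha_i=\alpha_i,\qquad\mathbb E|\tilde\alpha_i-\alpha_i|^2\le\frac\beta{1-\beta}|\alpha_i|^2+\beta b^2\le2b^{-9}.$$

Choose $u\in\mathcal N$ nearest to $P_0(g-G_0)$, and set

$$G=P_0G_0+u+\sum_i\tilde\alpha_i\otimes\psi_i,\qquad G^t=G-\tilde\alpha_t\otimes\psi_t.$$

Independence gives $\mathbb E\|G-g\|^2\le3b^{-9}m$. For $t\in W$, consider the three conditions

$$\|G-g\|\le b^{-3}\sqrt m,\qquad|\tilde\alpha_t-\alpha_t|\le1/b,\qquad|(w-Q(G))[P_3\varphi_t]|_\infty<1/b.\tag{11}$$

The probability that one of the first two fails is at most $3b^{-3}+2b^{-7}\le b^{-2}$. Whenever the first holds, (9) applies to $w-Q(G)$, so the third fails for at most $2m/b^2$ indices. Thus the expected number of $t\in W$ satisfying (11) is at least $|W|-3m/b^2$.

Suppose $t\in W$ satisfies (11). Decompose

$$\begin{aligned}w-\bar w={}&\{w-Q(G)\}+\{Q(G)-Q(G^t+\alpha_t\otimes\psi_t)\}\\&+\{Q(G^t+\alpha_t\otimes\psi_t)-Q(G^t)\}+\{Q(G^t)-\bar w\},\end{aligned}$$

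and take inner products with $s_{tr}\otimes P_3\varphi_t$, where $r$ is as in (10). The first two terms contribute at most $2/b$ each. Since $P_3\varphi_t=P_3\psi_t$, Lemma 1(2) bounds the third by $\|\psi_t\|^2h_r(\alpha_t)$. So the fourth contributes more than $2/b$. Also $\|G^t-G_0\|\le b+b^{-3}\sqrt m+b^2\sqrt m$. Consequently the event

$$F_t=\big\{\|Q(G^t)-\bar w\|\le2b^2\sqrt m,\ \ |(Q(G^t)-\bar w)[P_3\varphi_t]|_\infty\ge1/b\big\}$$

occurs. If $|W|>4m/b^2$, it follows that $\sum_{t\in W}\Pr(F_t)\ge m/b^2$.

The event $F_t$ does not involve $\tilde\alpha_t$, and $\Pr(\tilde\alpha_t=0)\ge\beta$. Hence, for some outcome of the auxiliary variables, at least $b^{-13}m$ indices $t\in W$ satisfy both $F_t$ and $\tilde\alpha_t=0$. For all of them $G^t=G$, and none of them is read by the single expression $V=Q(G)-\bar w$. So the sample lies in $\Omega$, a contradiction. This proves the claim.

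*Step 5: smoothing the other components.* Under the assumptions of Step 4, put

$$v^*=(P_1+P_2)(w-\bar w),\qquad\text{so that}\qquad\bar w+v^*=w-P_3(w-\bar w).$$

By (6) and the claim, $\bar w+v^*$ has margin greater than $\varepsilon-6/b$ on at least $(1-6/b^2)m$ points outside $J$.

Let $\zeta$ be a centered Gaussian vector with covariance $b^{-4}\mathrm{Id}$ on $\mathscr H_1^k$ and, independently, $b^6\mathrm{Id}$ on $\mathscr H_2^k$. If $\|\varphi\|\le1$ and $\|P_2\varphi\|\le b^{-5}$, each coordinate of $\zeta[\varphi]$ has variance at most $2b^{-4}$. Therefore

$$\Pr\{|\zeta[\varphi]|_\infty>1/b\}\le2ke^{-b^2/4}\le b^{-2}.$$

All $m$ sample points meet this condition on $\varphi$. By (5), a test point meets it with probability at least $1-b^{-2}$. Markov's inequality now shows that, with probability at least $\frac12$ over $\zeta$, the inequality $|\zeta[\varphi]|_\infty>1/b$ holds on at most $4m/b^2$ sample points and on a test set of probability at most $8/b^2$. By (5) we also have

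$$\Pr_x\{|(w-\bar w)[P_3\Phi(x)]|_\infty>1/b\}\le b^6/M.$$

Outside these two test sets, the margins of $w$ and $\bar w+v^*+\zeta$ differ by at most $4/b<\varepsilon/2$.

It follows that $v^*+\zeta\in\mathcal B$ with probability at least $\frac12$, where $\mathcal B$ is the set of $v\in(\mathscr H_1\oplus\mathscr H_2)^k$ such that

- $\bar w+v$ has margin greater than $\varepsilon/2$ on at least $(1-10/b^2)m$ sample points outside $J$, and
- $1-R_{\varepsilon/2}(\bar w+v)\le q'$.

The set $\mathcal B$ depends only on the sample and the expression $G_0$.

*Step 6: change of measure.* Let $d=k\dim\mathscr H_1\le2km/M$. Let $\pi$ be the centered Gaussian law with covariance $(b^{-4}+b^4m/d)\mathrm{Id}$ on $\mathscr H_1^k$ and, independently, $b^6\mathrm{Id}$ on $\mathscr H_2^k$. The first factor is omitted if $d=0$.

Since $\|v^*\|^2\le b^4m$, the Kullback-Leibler divergence of the law of $v^*+\zeta$ from $\pi$ is at most

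$$\frac d2\ln\Big(1+\frac{b^8m}d\Big)+\frac{b^4m}{2b^6}\le\frac12\sqrt{b^8md}+\frac m{2b^2}\le\frac m{b^2}.$$

By data processing, this divergence is at least $\frac12\ln(1/\pi(\mathcal B))-\ln2$. Thus, outside $\Omega$, the event of the lemma implies that

$$\pi(\mathcal B)\ge\tfrac14e^{-2m/b^2}\quad\text{for some expression }G_0.\tag{12}$$

Now fix an expression $G_0$ and a vector $v$, and condition on the points in $J$. Then $\bar w+v$ is fixed, and the remaining points are independent of it. A union bound over the indices not counted gives

$$\Pr\{v\in\mathcal B\}\le\sum_{j\le10m/b^2}\binom mj\,(q')^{(1-10/b^2)m}\le e^{m/b}(q')^m,$$

where we used $q'\ge\varepsilon/8\ge1/b$. The same bound holds for $\mathbb E\,\pi(\mathcal B)$, because $\pi$ does not depend on the sample.

Apply Markov's inequality to (12), sum over the expressions counted in (7), and add (8). The probability in the lemma is at most

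$$e^{-bm}+4e^{2m/b+2m/b^2}(q')^m\le(e^{4/b}q')^m\le(q+\varepsilon/4)^m.\qquad\square$$

It remains to find a block size $m$ for which (5) holds and to pass from one block to the whole sample. The first task uses the pigeonhole argument of spectral regularity lemmas [21]. The second follows the deletion arguments used for stable compression schemes [2, 9].

**Theorem 3.**

*(1) For every training set and every dual solution,*

$$R_{\rm LOO}(T)\le B_0(T)\le Z_0(T).$$

*If $K(x,x)=\rho^2$ for all $x$, as for the Gaussian kernel, then also $B_\varepsilon(T,I)\le Z_\varepsilon(T)$ for every $I$.*

*(2) There is an absolute constant $A_1$ with the following property. For $0<\varepsilon\le\frac12$, put*

$$c=\exp\big(-(A_1\varepsilon^{-1}\ln k)^{40}\big).$$

*For every distribution, every bounded kernel, every $C>0$ and every $l$, with probability at least $1-2e^{-cl}$,*

$$R(w)\le B_\varepsilon(T,I)+\varepsilon\tag{13}$$

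*holds simultaneously for all dual solutions and all sets $I$ with $|I|\le cl$.*

**Proof:** (1) Lemma 1, with $G=0$, $\psi=\varphi_t$ and $P$ the identity, gives

$$\langle w-w^t,s_{tr}\otimes\varphi_t\rangle\le K(x_t,x_t)h_r(\alpha_t).$$

So every LOO error is flagged when $\varepsilon=0$ and $I=\emptyset$.

A point with $a_t=0$ has margin at least one and is never flagged. A point in $SV$ has margin one, and

$$h_r(\alpha_t)\le\sqrt2\,|\alpha_t|\le\frac{|\alpha_t|^2}{2a_t}+a_t.$$

Since $Z_\varepsilon$ counts every point of $SV^C$, both comparisons follow.

(2) Replacing $\Phi$, $C$, $\alpha$ by $\Phi/\rho$, $\rho^2C$, $\rho^2\alpha$ preserves the scores and the flags, so assume $\rho=1$. It suffices to prove the assertion with $c=\exp(-b^{40})$ and then take $A_1=2A_0$. We may assume $cl\ge\ln2$, since otherwise there is nothing to prove.

Fix $I$ with $|I|\le cl$ and condition on its points. Let $\mathscr H_0$ be their span. Let $\Sigma$ be the second-moment operator of $\Phi(x)-P_0\Phi(x)$ on $\mathscr H_0^\perp$. Its trace is at most one. Put

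$$m_0=\lfloor l/M^{2b^{12}}\rfloor,\qquad m_j=M^{2j}m_0\quad(0\le j<b^{12}).$$

Then $m_0\ge l\exp(-b^{39})\ge b^2$, $|I|\le m_0/M$, and $m_j\le l/M^2$.

The $b^{12}$ intervals $\big(1/(Mm_j),\,M/m_j\big]$ are disjoint. In one of them the eigenvalues of $\Sigma$ sum to at most $b^{-12}$. Let $m$ be the corresponding $m_j$. Define $\mathscr H_2$ by the eigenvalues in this interval, and $\mathscr H_1$ as $\mathscr H_0$ plus the eigenspaces above it. Let $\mathscr H_3$ be the remaining orthogonal complement. At most $m/M$ eigenvalues exceed $M/m$, so (5) holds.

Call $t\notin I$ *good* if it is unflagged and $\|P_2\varphi_t\|\le b^{-5}$. Every good index satisfies (6). Only the bound on $|\alpha_t|_1$ needs checking. If $\alpha_t\ne0$, choose $r$ with $\alpha_t^r<0$. Then (3) and the failure of (4) give $\varepsilon h_r(\alpha_t)<1$. Hence $|\alpha_t|_1=2a_t\le2/\varepsilon\le b/2$.

Let $\mathcal E_q$ be the event that $1-R(w)\le q$ and some dual solution has at least $(q+\varepsilon/2)l$ good indices. This event is empty unless $q+\varepsilon/2\le1$. Choose an $m$-subset $A$ of the indices outside $I$, uniformly and independently of $T$. On $\mathcal E_q$, it consists of good indices with conditional probability at least

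$$(q+\varepsilon/2-m/l)^m\ge(q+3\varepsilon/8)^m.$$

On the other hand, condition on $A$ and on the points outside it. The map $Q_A$ of Lemma 1 is then fixed. By Lemma 2, the probability that $1-R(w)\le q$ and that all of $A$ is good for some dual solution is at most $(q+\varepsilon/4)^m$. Comparing the two estimates gives

$$\Pr(\mathcal E_q)\le\Big(\frac{q+\varepsilon/4}{q+3\varepsilon/8}\Big)^m\le e^{-\varepsilon m/8}\le e^{-m_0/b}.$$

Each point outside $I$ has $\|P_2\varphi_t\|>b^{-5}$ with probability at most $b^{-2}$. By Hoeffding's inequality there are at most $2l/b^2$ such points, except with probability $e^{-2l/b^4}$.

Suppose there are at most that many, and that (13) fails. Round $1-R(w)$ up to a multiple $q$ of $\varepsilon/8$. The fraction of good indices exceeds

$$1-R(w)+\varepsilon-c-2/b^2\ge q+\varepsilon/2,$$

so $\mathcal E_q$ occurs. There are at most $b$ possible values of $q$. For this $I$, the failure probability is therefore at most

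$$be^{-m_0/b}+e^{-2l/b^4}\le(b+1)e^{-4\sqrt c\,l}.$$

Finally, there are at most $(e/c)^{cl}\le e^{2\sqrt c\,l}$ sets $I$. The total failure probability is at most $(b+1)e^{-2\sqrt c\,l}\le e^{-cl}$, because $cl\ge\ln2$. □

Given the multipliers and the training scores, $B_\varepsilon(T)$ takes $O(kl)$ operations. The distances $S_t(I)$ take a further $O(l|I|^2)$. For $|I|\le\sqrt l$ this stays within the $O(kl^2)$ cost of evaluating the sums in [23].

**Corollary 4.** *Let $\varepsilon$ and $c$ be as in Theorem 3.*

*(1) Among $L$ pairs of a penalty and a bounded kernel, fixed in advance, select one minimizing $B_\varepsilon(T)$. With probability at least $1-2Le^{-cl}$, its test error is at most the minimum value plus $\varepsilon$.*

*(2) For a fixed pair, with probability at least $1-2e^{-cl}$,*

$$R(w)\le\frac1l\sum_t\min\{1,\ \xi_t+2\rho^2a_t\}+2\varepsilon.$$

*When all slacks vanish, the right side is at most $2\rho^2\|w\|^2/l+2\varepsilon$.*

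**Proof:** Part (1) is a union bound. For part (2), every flagged point satisfies $1-\xi_t\le2\rho^2a_t+\varepsilon$. If all slacks vanish, (2) and (3) give $\sum_ta_t=\|w\|^2$. □

For $k=2$ we have $2\|w\|^2=\|w_1-w_2\|^2$. So the classical radius-margin bound holds with exponential confidence and leading constant one, up to the additive $2\varepsilon$.

The next result shows the use of the set $I$. For a fixed problem, it brings the expected bound down to the expected test error at an arbitrarily small margin.

**Proposition 5.** *Suppose $0<\varepsilon\le\frac12$ and $\gamma=\varepsilon(1+2C\rho^2)<1$. Let $I=\{1,\dots,D\}$ with $D<l$. Then*

$$\mathbb E\,B_\varepsilon(T,I)\le\mathbb E\,R_\gamma(w^l)+\eta_D,$$

*where $\eta_D$ does not depend on $l$, and $\eta_D\to0$ as $D\to\infty$ for every fixed distribution, kernel and $\varepsilon$.*

**Proof:** Let $\eta_D=\Pr\{S_{D+1}(I)^2>\varepsilon\rho^2\}$. In a separable space, the distance from a random point to the nearest of $D$ independent copies tends to zero almost surely. Hence $\eta_D\to0$.

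A flagged point with $S_t(I)^2\le\varepsilon\rho^2$ has margin at most $\gamma$, because $h_r(\alpha_t)\le2C$. Adding the optimality inequalities for $w$ and $w^t$ gives $\xi_t(w^t)\ge\xi_t(w)\ge1-\gamma>0$. So $\operatorname{mar}(w^t;x_t,y_t)\le\gamma$. This last event has probability $\mathbb E\,R_\gamma(w^l)$, and averaging over $t$ completes the proof. □

## 4 Examples

All three examples have $k=2$ and can be checked from (2). In this case $h_r(\alpha_t)=2a_t$.

**Example 1. (The printed bound needs correction)** Take $K(x,x')=xx'/2$, $C=1$, and the three points $(2,1)$, $(2,1)$, $(3,2)$. A dual solution is $\alpha_1=\alpha_2=(\frac78,-\frac78)$ and $\alpha_3=(-1,1)$, with scores $(x/4,-x/4)$.

For $t=1,2$, the expression tested in formula (30) of [23] equals $\frac72>0$, so that formula gives $\frac13$. Removing either of these points gives the scores $(-x/6,x/6)$. Removing the third leaves $(x/4,-x/4)$. Each removed point is misclassified, so $R_{\rm LOO}(T)=1$. The corrected values are $B_0(T)=Z_0(T)=1$.

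**Example 2. (Both constants are optimal)** Let $K(x,x')$ be $1$ if $x=x'$ and $0$ otherwise. Take $C=1$ and give every point the label 1. Put mass $1-p$ on one input, and spread mass $p>0$ uniformly over $l^2$ other inputs. Unseen inputs receive tied scores, so $R(w)\to p$ in probability as $l\to\infty$.

Every training point has margin one, and the values $2a_t$ sum to one over the copies of each input. If $h_r$ in (4) were multiplied by any $\kappa<1$, no point would be flagged for $\varepsilon<1-\kappa$. Then (13) would fail for $\varepsilon<\min\{p,1-\kappa\}$.

With (4) unchanged, at most two copies of the frequent input are flagged. So $B_\varepsilon(T)\le p+o(1)$ in probability, and the factor one in front of $B_\varepsilon$ in (13) cannot be lowered either.

**Example 3. (Comparison with earlier confidence bounds)** Let $x$ be uniform on $l^3$ inputs, with classes encoded by signs $\sigma(x)$. For orthonormal vectors $u_0$ and $u_x$, put

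$$\Phi(x)=l^{-1/2}\sigma(x)u_0+(1-1/l)^{1/2}u_x,$$

and let $C\ge1$ and $l\ge2$. With probability at least $1-1/l$ the training inputs are distinct. Every point is then a margin support vector with $2a_t=l/(2l-1)\le\frac23$.

Thus the fraction of support vectors is one, $\rho^2\|w\|^2/l\ge\frac14$, and $C\rho^2\ge1$. None of the three quantities listed in the introduction tends to zero. Yet $B_\varepsilon(T)=0$ for every $\varepsilon<\frac13$, so (13) certifies a test error of at most $\varepsilon$.

## 5 Conclusions

We have corrected and tightened the single-training LOO bound for the Crammer-Singer multiclass SVM. With an arbitrarily small relaxation, the bound also controls the test error of the trained machine. The guarantee has optimal leading constants and exponential confidence, uniformly over distributions, bounded kernels and penalties. It therefore remains valid after selection among exponentially many parameter values.

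The constant $c$ is very small, so the theorem gives no usable confidence level at practical sample sizes. It allows $\varepsilon$ to decrease like $(\ln k)(\ln l)^{-1/40}$ with failure probability $2e^{-\sqrt l}$, and we have not optimized the exponent. We leave open whether $\varepsilon$ can decrease polynomially in $l$, and whether the relaxation in (4) can be removed.
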